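# Sharp Communication Limits for Cooperative Adaptive Control over Bidirectional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that share estimates of a common load can identify it even if their motions are only collectively sufficiently rich. The standard guarantee asks that the network reconnect within a bounded time. This paper determines how far that requirement can be relaxed for the constant-gain update law of Wensing and Slotine, over bidirectional links without delay. We assign to each communication schedule a connection radius $\ell(t)$. If $\int_0^\infty\ell^{-2}dt=\infty$, collective richness implies parameter convergence. If the integral is finite, every team of arms that can move the load in six degrees of freedom and that share an adaptation gain has smooth, collectively rich trajectories on which identification fails. For such teams we also find the worst-case rate on every schedule, up to constants in the exponent. For three such arms in a relay, with any gains, outages may grow like $\sqrt t$ but like no higher power of $t$. Composite adaptation with a fixed filter bank leaves these limits unchanged.

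## I. Introduction

A robot that learns through the cloud is not always connected to it. Contacts between teammates may be brief, and the silences between them may have no upper bound. It is then natural to ask how much communication a team needs in order to learn what none of its members can learn alone.

Wensing and Slotine [1] studied manipulators that identify a common load by coupling the adaptive controller of [2] across a network. They showed that sufficient richness need only hold collectively. For switching networks, their Theorem 4 assumes a dwell time and connectivity over intervals of bounded length. Chen et al. [3] likewise assume connectivity over intervals of fixed length.

Neighboring results suggest that this bound should be removable. Bidirectional consensus needs only that the links used for an infinite total time connect the team [4], [5]. Shi, Anderson and Helmke [6] showed that bounded intervals are also unnecessary when each agent holds fixed linear equations. For general flows $\dot x=-S(t)x$ with $S\succeq0$, Chitour, Mason and Prandi [7] completed the proof that bounds $a_kI\preceq\int S\preceq b_kI$ on consecutive intervals guarantee convergence exactly when $\sum a_k/(1+b_k^2)=\infty$. For a network that reconnects over intervals of lengths $L_k$, the available bounds are $a_k\asymp1$ and $b_k\asymp L_k$. These give only the sufficient condition $\sum L_k^{-2}=\infty$, and the counterexamples in [7] are not tied to a given network.

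We show that the right condition is $\sum L_k^{-1}=\infty$. The main contribution is a finer statement that applies to each individual schedule, with no dwell time. At collective excitation level $\alpha(t)$, learning is governed by

$$\Theta(t)=\int_0^t\frac{\alpha(u)}{\ell(u)^2}\,du .$$

The error always decays at least like $e^{-c\Theta}$. For fully mobile arms with a common adaptation gain and a small enough level, there are trajectories, designed for the schedule, on which it decays no faster than $e^{-C\Theta}$. Both bounds concern the full nonlinear closed loop.

Two ideas are borrowed. The radius $\ell$ is modeled on the auxiliary function in the Fefferman–Phong inequality [8]. The fact that a slowly turning null space carries a vector along with little loss is classical for products of projections (see, e.g., [9]). Here it lets a robot agree with each teammate whenever they meet, although those teammates disagree with one another.

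Section II gives the basic estimates. Sections III and IV prove the upper and lower bounds. Section V treats two situations in which less communication suffices, and Section VI covers composite adaptation. Section VII applies the test to growing and random outages.

## II. Preliminaries

### A. Networked Adaptive Control: Setup

Consider $n\ge2$ manipulators carrying copies of a load with inertial parameters $a\in\mathbb R^{10}$. Robot $i$ holds an estimate $\hat a_i$, with error $\tilde a_i=\hat a_i-a$. Its desired trajectory $q_{i,d}$ is $C^2$ and bounded together with two derivatives. With $\tilde q_i=q_i-q_{i,d}$, the closed loop of [1] is

$$\dot{\tilde q}_i=-\Lambda_i\tilde q_i+s_i,\qquad H_i\dot s_i+(C_i+K_{D_i})s_i=Y_i\tilde a_i, \tag{1}$$

$$\dot{\hat a}_i=-P_i\Big[Y_i^Ts_i+\sum_{j\ne i}\sigma_{ij}(t)K_{ij}(\hat a_i-\hat a_j)\Big]. \tag{2}$$

The robot models are smooth, $H_i\succ0$, and $\dot H_i-2C_i$ is skew symmetric. Each $-\Lambda_i$ is Hurwitz. The gains $K_{D_i}$, $P_i$ and $K_{ij}=K_{ji}$ are constant, symmetric and positive definite. A *schedule* is any family of measurable functions $\sigma_{ij}=\sigma_{ji}$ with values in $[0,1]$, set to zero for $t<0$.

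Let $Y_{i,d}$ be the regressor $Y_i$ evaluated on the desired trajectory. For analysis only, define

$$\dot F_i=-F_i+Y_{i,d},\qquad F_i(0)=0 .$$

**Definition 1 (Collective Excitation Level).** Let $\alpha:[0,\infty)\to(0,1]$ be nonincreasing. The trajectories have *level* $\alpha$ with window $T$ if

$$\sum_i\int_t^{t+T}F_i^TF_i\,du\succeq\alpha(t)I\qquad\forall t\ge0 .$$

As in [1], they are *collectively sufficiently rich* if each $\ddot q_{i,d}$ is uniformly continuous and this inequality holds for a constant $\alpha$ with $Y_{i,d}$ in place of $F_i$.

**Remark 1.** Collectively sufficiently rich trajectories have a constant level with window $T+2$. Indeed, let $b$ be a unit vector. In each window, some $|Y_{i,d}b|$ exceeds a fixed positive number at some time $u$. Uniform continuity then bounds $|\int_u^{u+\tau}Y_{i,d}b|$ from below for a fixed $\tau\le1$. Since $Y_{i,d}=\dot F_i+F_i$, the value $|F_ib|$ is bounded below somewhere on $[u,u+\tau]$. The claim follows because $F_i$ is Lipschitz.

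Let $e$ stack all $(\tilde q_i,s_i)$, let $\tilde a$ stack the parameter errors, and put $x=(e,\tilde a)$. For stacked parameter vectors, write $\langle b,b'\rangle=\sum_ib_i^TP_i^{-1}b_i'$, with norm $\|\cdot\|$.

Positive constants $c,C$ may change from line to line. They may depend on the robots, load, gains, $T$, and bounds on the desired trajectories and on $|x(0)|$. In Theorems 1 and 2 they do not depend on time, on the schedule, or on $\alpha$.

### B. Networked Adaptive Control: Dissipation Analysis

Define

$$D=|e|^2+\sum_{i<j}\sigma_{ij}|\tilde a_i-\tilde a_j|^2+\sum_i|F_i\tilde a_i|^2,$$

and write $D[U]=\int_UD\,dt$.

**Lemma 1.** Solutions are bounded, $e\to0$, and $|Y_i-Y_{i,d}|\le C|e|$. There is a function $V$ with $c|x|^2\le V\le C|x|^2$ such that

$$\dot V\le-cD,\qquad 0\le V-\|\tilde a\|^2\le CD. \tag{3}$$

For $t,u$ in a bounded interval $U$,

$$|\tilde a(t)-\tilde a(u)|^2\le C\,|U|\,D[U]. \tag{4}$$

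*Proof.* Let $D_0$ be $D$ without its last sum, and let $R_i\succ0$ solve $R_i\Lambda_i+\Lambda_i^TR_i=I$. For small $\epsilon_1>0$, the function

$$V_1=\|\tilde a\|^2+\sum_i\big(s_i^TH_is_i+\epsilon_1\tilde q_i^TR_i\tilde q_i\big)$$

satisfies $\dot V_1\le-cD_0$. This bounds $\tilde a$ and the configurations, and hence each $s_i$. Thus $e\in\mathcal L_2$ has a bounded derivative and tends to zero. Smoothness gives the bound on $Y_i-Y_{i,d}$. Since $\sigma_{ij}\le1$, we have $|\dot{\tilde a}|^2\le CD_0$, and (4) follows by Cauchy–Schwarz.

Next, $\zeta_i=F_i\tilde a_i-H_is_i$ obeys

$$\dot\zeta_i=-\zeta_i+(Y_{i,d}-Y_i)\tilde a_i+F_i\dot{\tilde a}_i+(C_i+K_{D_i}-H_i-\dot H_i)s_i .$$

Therefore $\frac d{dt}|\zeta_i|^2\le-|\zeta_i|^2+CD_0$. Take $V=V_1+\epsilon_2\sum_i|\zeta_i|^2$ with $\epsilon_2>0$ small. ∎

The next lemma keeps each error close to the directions that the robot's current motion cannot detect.

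**Lemma 2.** Let $Z_\theta(u)$ be continuous in $u\in[0,\tau]$ and $\theta$ jointly, with $\theta$ in a compact set. Suppose $N_\theta=\{b:Z_\theta(\cdot)b\equiv0\}$ has constant dimension. If $Y_{i,d}$ is a time shift of $Z_\theta$ on an interval $U$ of length $\tau$, then

$$\min\Big\{\int_U|F_ib|^2,\ \int_U|Y_{i,d}b|^2\Big\}\ge c\,\mathrm{dist}(b,N_\theta)^2\qquad\forall b, \tag{5}$$

$$\mathrm{dist}(\tilde a_i(t),N_\theta)^2\le CD[U]\qquad\forall t\in U. \tag{6}$$

The constants depend on the family but not on $\theta$.

*Proof.* Minimize $\int_0^\tau|z|^2$ over all solutions of $\dot z=-z+Z_\theta b$. The minimum is a nonnegative quadratic form in $b$. It is continuous in $\theta$ and has kernel $N_\theta$. Its rank is constant, so its least positive eigenvalue is bounded below. The same holds for $\int|Z_\theta b|^2$, which proves (5). For (6), take $b=\tilde a_i(t)$ and use (4). ∎

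## III. Collective Sufficient Richness with Sparse Communication

### A. Setup

For an interval $U$, define the weight of its weakest cut by

$$\mathrm{cut}(U)=\min_{\emptyset\ne S\subsetneq\{1,\dots,n\}}\int_U\sum_{i\in S,\,j\notin S}\sigma_{ij}\,dt .$$

**Definition 2 (Connection Radius).** Let

$$\ell(t)=\min\{r\ge1:\ r\cdot\mathrm{cut}([t-r,t+r])\ge1\},$$

with $\ell=\infty$ if no such $r$ exists. The *connecting window* at $t$ is $J(t)=[t-\ell(t),t+\ell(t)]$.

If $r$ qualifies at $t$, then $r+|t-t'|$ qualifies at $t'$. Hence $\ell$ is either identically infinite or finite and 1-Lipschitz.

**Lemma 3.** Every compact interval $U\subset[0,\infty)$ contains a finite, possibly empty, family of windows $J(t_k)$ with disjoint interiors such that

$$\int_U\ell^{-2}dt\le4+8\sum_k\frac1{\ell(t_k)} .$$

*Proof.* Assume $\ell$ is finite, and let $G=\{t\in U:J(t)\subset U\}$. Outside $G$, the radius is at least 1 and exceeds the distance to an endpoint of $U$. Those times contribute at most $2\int_0^\infty\max(1,u)^{-2}du=4$.

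Choose $t_1$ to minimize $\ell$ on the compact set $G$. Delete every $t$ whose window overlaps the interior of $J(t_1)$, and repeat on the remaining compact set. The process ends because windows have length at least 2. A time deleted at step $k$ satisfies

$$\ell(t)\ge\max\{\ell(t_k),\,|t-t_k|/2\}.$$

These times therefore contribute at most $8/\ell(t_k)$. ∎

### B. Analysis

Let $\Delta=\max_{i,j}|\tilde a_i-\tilde a_j|$. Consider a window $J=J(t)\subset[0,\infty)$. Every cut contains a link with $\int_J\sigma_{ij}\ge1/(n^2\ell(t))$, so such links connect the team. Each of them satisfies

$$\min_J|\tilde a_i-\tilde a_j|^2\le n^2\ell(t)D[J].$$

By (4), these approximate agreements transfer to the common time $t$:

$$\Delta(t)^2\le C\,\ell(t)\,D[J(t)]. \tag{7}$$

Now divide time into *blocks*. Put $M=\max(5,T)$ and $\beta_0=0$. Let $\beta_{m+1}$ be the least integer with $\int_{\beta_m}^{\beta_{m+1}}\ell^{-2}\ge M$. If there is none, the last block is $[\beta_m,\infty)$. Since $\ell\ge1$, each block has length at least $M$ and has $\int\ell^{-2}\le M+1$.

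In a bounded block $B$, Lemma 3 gives windows with $\sum_k1/\ell(t_k)\ge1/8$. Dividing (7) by $\ell(t_k)$ and summing shows that

$$\Delta(t^*)^2\le CD[B]\quad\text{for some }t^*\in B. \tag{8}$$

The constant does not depend on the length of the block.

**Theorem 1 (Parameter Convergence over Arbitrary Bidirectional Schedules).** Consider (1)–(2) with any schedule and any gains. If the trajectories have level $\alpha$, then

$$|x(t)|\le C|x(0)|\,e^{-c\Theta(t)} .$$

In particular, collective sufficient richness gives $\tilde a\to0$ whenever $\int_0^\infty\ell^{-2}dt=\infty$.

*Proof.* Take a bounded block $B=[\beta_m,\beta_{m+1}]$ and put $d=D[B]$. Choose $U=[u,u+T]\subset B$ containing $t^*$, and let $b=\tilde a_1(t^*)$. By (4) and (8), $|\tilde a_i-b|^2\le Cd$ on $U$ for all $i$. Hence

$$\alpha(u)|b|^2\le\sum_i\int_U|F_ib|^2\le Cd .$$

Some $t\in U$ has $|e(t)|^2\le d/T$, and at that time $\alpha(u)V(t)\le Cd$. Monotonicity and (3) give

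$$\alpha(\beta_{m+1})V(\beta_{m+1})\le C\big(V(\beta_m)-V(\beta_{m+1})\big).$$

Thus $V(\beta_{m+1})\le e^{-c\alpha(\beta_{m+1})}V(\beta_m)$. For $t$ in the block starting at $\beta_m$,

$$\Theta(t)\le(M+1)\Big(1+\sum_{j=1}^m\alpha(\beta_j)\Big),$$

which completes the proof. ∎

## IV. Design and Analysis of Worst-Case Trajectories

### A. Setup

Call a robot *fully mobile* if the Jacobian of its load has rank six at some configuration. In this section all robots are fully mobile, $|x(0)|\le1$, and $T=2$, so that $M=5$.

Write a parameter vector as $(m,h,\bar I)$: mass, first moment, and rotational inertia about the origin of the load frame. Fix $P\succ0$. For $\theta\in[0,1]$, let $w(\theta)$ be the positive multiple of

$$(0,\ 0,\ \nu\nu^T),\qquad\nu=(\cos\theta,\sin\theta,0)^T,$$

for which $w^TP^{-1}w=1$.

A *cycle with angle $\theta$* lasts one time unit and starts from rest at a full-rank configuration. In its four quarters, the load moves out and back as follows:

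1. It translates along the first axis of its frame.
2. It translates along the second axis.
3. It rotates about $(0,0,1)$, through the origin.
4. It rotates about $(-\sin\theta,\cos\theta,0)$, through the origin.

Each displacement is a fixed, small, nonzero, smooth bump $\varphi$ supported inside its quarter. A smooth local right inverse of the kinematics gives the joint motion. Any concatenation of cycles is smooth, and each of its derivatives is bounded independently of the angles.

The null space of this cycle is exactly $N_\theta=\mathbb Rw(\theta)$. To see this, note that the Jacobian has full rank, so the joint torques of $(m,h,\bar I)$ vanish exactly when its force and moment vanish:

$$ma_0+\dot\omega\times h+\omega\times(\omega\times h)=0,\qquad \bar I\dot\omega+\omega\times\bar I\omega+h\times a_0=0 .$$

Here $\omega$ is the angular velocity and $a_0$ is the acceleration of the origin minus gravity. Since $\ddot\varphi$ is not constant, the translations force $m=0$ and $h=0$. Rotation about an axis $u$ then requires $\ddot\varphi\,\bar Iu+\dot\varphi^2\,u\times\bar Iu=0$. The two terms are orthogonal, so this means $\bar Iu=0$. The two rotation axes span $\nu^\perp$, which proves the claim. Lemma 2 therefore applies to the cycles.

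Robots with different angles are collectively rich. It remains to keep the angles different while making them nearly equal across active links.

**Lemma 4.** Every schedule admits a continuous, piecewise linear $\chi:[0,\infty)\to[0,1]^n$ with $\chi_1\equiv0$ and $\max_i\chi_i\ge1/2$, such that

$$p=|\dot\chi|^2+\sum_{i<j}\sigma_{ij}(\chi_i-\chi_j)^2$$

satisfies $\int_Up\le C(1+\int_U\ell^{-2})$ on every interval $U\subset[0,\infty)$.

*Proof.* If $\ell\equiv\infty$, some cut has zero total weight. Use the indicator vector of the side that does not contain robot 1.

Otherwise, put $u_0=0$, $\ell_m=\ell(u_m)$ and $u_{m+1}=u_m+\ell_m/4$. Let $S_m\not\ni1$ be a weakest cut of $J(u_m)$. If $\ell_m>1$, its weight is exactly $1/\ell_m$ by continuity. If $\ell_m=1$, its weight is at most $n^2$. Set $\chi(u_m)=\mathbf 1_{S_m}$ and interpolate linearly. Then $\chi_1\equiv0$ and $\max_i\chi_i\ge1/2$.

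On $[u_m,u_{m+1}]$ we have $\frac34\ell_m\le\ell\le\frac54\ell_m$. This interval therefore lies in both $J(u_m)$ and $J(u_{m+1})$. On it, $\chi_i\ne\chi_j$ only for pairs separated by $S_m$ or $S_{m+1}$. Hence

$$\int_{u_m}^{u_{m+1}}p\le\frac C{\ell_m}\le C\int_{u_m}^{u_{m+1}}\ell^{-2}.$$

Sum over $m$. The at most two partial intervals at the ends of $U$ contribute at most $C$. ∎

### B. Analysis

Suppose robot $i$ performs the cycle with angle $\theta_i(k)$ on $[k,k+1]$. Define the *cost* of step $k$ by

$$g_k=|\theta(k+1)-\theta(k)|^2+\int_k^{k+1}\sum_{i<j}\sigma_{ij}\,\big(\theta_i(k)-\theta_j(k)\big)^2dt .$$

**Lemma 5.** Suppose $P_i=P$ for every robot whose angle is not constant. There is $\varepsilon>0$, independent of the schedule, with the following property. If all angles are at most $\varepsilon$ and the costs in each block sum to at most $\varepsilon^2$, then

$$V(k)\ge cV(0)\exp\Big(-C\sum_{j<k}g_j\Big)$$

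for an open set of initial errors. This set contains the points $e(0)=0$, $\tilde a_1(0)=\dots=\tilde a_n(0)=\rho w(0)$ for all small $\rho>0$.

*Proof.* Stack the vectors $w(\theta_i(k))$. By the assumption on the gains, the norm $\|\cdot\|$ of the stack does not depend on $k$. Divide by this norm to obtain a unit vector $v(k)$, and put

$$f(t)=\langle\tilde a(t),v(\lfloor t\rfloor)\rangle .$$

Then $f^2\le V$. We use the open set defined by $|x(0)|<\varepsilon$, $f(0)>0$ and $V(0)<2f(0)^2$. At the stated points, $V(0)=\|\tilde a(0)\|^2$ and $f(0)\ge(1-C\varepsilon)\|\tilde a(0)\|$, so they belong to this set. All constants below are independent of $\varepsilon\le1$.

*Step 1: change over one cycle.* Put $d_k=D[k,k+1]$. Within a cycle,

$$\dot f=-\sum_i(Y_iv_i)^Ts_i-\sum_{i<j}\sigma_{ij}(v_i-v_j)^TK_{ij}(\tilde a_i-\tilde a_j). \tag{9}$$

Since $Y_{i,d}v_i=0$, the first sum is $O(|e|^2)$. By Cauchy–Schwarz, the absolute value of the second integrates to at most $C\sqrt{g_kd_k}$.

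To bound the jump at $k+1$, use (6) to write

$$\tilde a_i(k+1)=\rho_iv_i(k)+y_i,\qquad|\rho_i|\le C\sqrt{V(k)},\quad|y_i|\le C\sqrt{d_k}.$$

The increment $\xi_i=v_i(k+1)-v_i(k)$ is $O(\sqrt{g_k})$. Since $v_i(k)$ and $v_i(k+1)$ have the same $P_i^{-1}$-norm,

$$v_i(k)^TP_i^{-1}\xi_i=-\tfrac12\xi_i^TP_i^{-1}\xi_i=O(g_k).$$

Altogether, for $t\in[k,k+1]$,

$$|f(t)-f(k)|\le C\Big(d_k+\sqrt{g_kd_k}+g_k\sqrt{V(k)}\Big). \tag{10}$$

*Step 2: the error stays aligned with $v$.* Suppose a block starts at $\beta$ with $f(\beta)>0$ and $V(\beta)\le2f(\beta)^2$. Sum (10), using $\sum d_k\le CV(\beta)$ and $V(\beta)\le C\varepsilon^2$. Throughout the block, including its right endpoint if it has one,

$$|f(t)-f(\beta)|\le\eta f(\beta),\qquad\eta=C\varepsilon. \tag{11}$$

Suppose the block is bounded, ending at $\beta'$, and let $d=D[\beta,\beta']$. Take a cycle in the block that contains the time $t^*$ of (8). Choose $t$ inside this cycle with $D(t)\le d$.

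By (6), $\tilde a_1(t)$ is within $C\sqrt d$ of $\mathbb Rv_1$. By (4) and (8), every $\tilde a_i(t)$ is within $C\sqrt d$ of $\tilde a_1(t)$. Also $|v_i-v_1|\le C\varepsilon$. The squared distance from $\tilde a(t)$ to $\mathbb Rv$ thus satisfies

$$\|\tilde a(t)\|^2-f(t)^2\le C\big(d+\varepsilon^2V(\beta)\big).$$

By (3), there is a constant $A$ such that

$$V(\beta')\le V(t)\le f(t)^2+A\big(V(\beta)-V(\beta')\big)+A\varepsilon^2V(\beta).$$

Rearranging and using (11),

$$V(\beta')\le\frac{(1+\eta)^2+2A(1+\varepsilon^2)}{(1+A)(1-\eta)^2}\,f(\beta')^2 .$$

As $\varepsilon\to0$, the fraction tends to $2-1/(1+A)$. Fix $\varepsilon$ so that the fraction is at most 2 and $\eta\le1/4$. By induction, (11) holds on every block. Consequently $f>0$ and $f^2\le V\le4f^2$ at all times, and $f(k+1)\ge\frac35f(k)$.

*Step 3: the rate.* Divide (10) by $f(k+1)$ and use $d_k\le C(V(k)-V(k+1))$. Young's inequality and the bound $1-y\le\log(1/y)$ give

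$$\log\frac{f(k)}{f(k+1)}\le C\Big(\sqrt{V(k)}-\sqrt{V(k+1)}\Big)+\frac14\log\frac{V(k)}{V(k+1)}+Cg_k .$$

Sum over the first $k$ steps. The left side is at least $\frac12\log(V(0)/V(k))-\log2$. Therefore

$$\frac14\log\frac{V(0)}{V(k)}\le C+C\sum_{j<k}g_j .\qquad∎$$

### C. Limits of Collective Sufficient Richness

**Theorem 2 (Matching Lower Bound for Every Schedule).** Consider (1)–(2) for fully mobile robots with a common adaptation gain $P_i=P$. There is $\alpha_0>0$ such that, for every schedule and every nonincreasing $\alpha:[0,\infty)\to(0,\alpha_0]$, there are smooth trajectories of level $\alpha$ with window 2 on which

$$|x(t)|\ge c|x(0)|\,e^{-C\Theta(t)}\qquad\forall t\ge0$$

for the open set of initial errors in Lemma 5. If $\alpha$ is constant, these trajectories are collectively sufficiently rich.

For three robots with $\sigma_{13}\equiv0$ and constant $\alpha$, the same holds for arbitrary $P_1,P_2,P_3$. In this case robots 1 and 3 move periodically and are collectively sufficiently rich on their own.

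*Proof.* With $\chi$ from Lemma 4, set

$$\theta_i(k)=\delta_k\chi_i(k),\qquad\delta_k=\kappa\sqrt{\alpha(k-1)},$$

where $\alpha(-1)=\alpha(0)$. We choose $\kappa$ first and then take $\alpha_0$ small, in particular so that $\delta_0\le1$.

During cycle $k$, robot 1 has angle 0 and some robot has an angle $\theta\ge\delta_k/2$. The lines $\mathbb Rw(0)$ and $\mathbb Rw(\theta)$ make an angle of at least $c\theta$. By (5),

$$\sum_i\int_k^{k+1}F_i^TF_i\succeq c\,\delta_k^2I,$$

and likewise for $Y_{i,d}$. Fix $\kappa$ with $c\kappa^2\ge1$. Each interval $[t,t+2]$ contains a cycle with $k-1\le t$, so the level is $\alpha$.

For $t\in[k,k+1]$ we have $|\chi(t)-\chi(k)|^2\le\int_k^{k+1}p$. Hence

$$g_k\le C\delta_k^2\int_k^{k+1}p+C(\delta_k-\delta_{k+1})^2 .$$

The sequence $\delta_k$ is nonincreasing, and $\int p\le C$ on each block. The block starting at $\beta_m$ therefore costs at most $C\alpha(\beta_m-1)$. For small $\alpha_0$, Lemma 5 applies.

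For $m\ge1$,

$$4\alpha(\beta_m-1)\le\int_{\beta_{m-1}}^{\beta_m-1}\alpha\,\ell^{-2}.$$

Thus $\sum_{k\le t}g_k\le C(1+\Theta(t))$. The bound follows from $V(t)\ge V(\lfloor t\rfloor+1)$.

For three robots with $\sigma_{13}\equiv0$, the cut $\{2\}$ is never lighter than $\{3\}$. Every cut in Lemma 4 can then be chosen as $\{3\}$ or $\{2,3\}$, so $\chi_3\equiv1$. With constant $\alpha$, only robot 2 changes its angle, and Lemma 5 applies with $P=P_2$. ∎

Together, the two theorems give the main result.

**Corollary 1 (Exact Communication Test).** Fix fully mobile robots with a common adaptation gain, and fix a schedule. The estimates converge to $a$ for all collectively sufficiently rich trajectories and all initial conditions if and only if

$$\int_0^\infty\frac{dt}{\ell(t)^2}=\infty. \tag{12}$$

**Remark 2.** When (12) fails, failure occurs from perfect initial tracking and a common, arbitrarily small estimation error. The error stays small. If the true load is strictly physically consistent, so are all the estimates, and projection onto the physically consistent set would never act.

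**Remark 3.** For $n=2$, Lemma 4 gives $\chi\equiv(0,1)$, so $\int\sigma_{12}\le C(1+\int\ell^{-2})$. An infinite total contact time is then enough. The timing of contacts matters only for three or more robots.

## V. Collective Sufficient Richness with Additional Structure

The construction above uses aperiodic motion and, for general schedules, a common gain. This section shows that neither feature can be dropped.

### A. Periodic Trajectories

A periodic trajectory has a fixed null space $N_i=\{b:Y_{i,d}(\cdot)b\equiv0\}$. The team then behaves like the linear equation solvers of [6].

**Theorem 3 (Parameter Convergence with Periodic Trajectories).** Suppose each desired trajectory is periodic, with its own period. For any schedule and gains, each $\tilde a_i$ converges to some $b_i\in N_i$, and $b_i=b_j$ whenever $\int_0^\infty\sigma_{ij}=\infty$. If these links connect the team and $\bigcap_iN_i=\{0\}$, then $\tilde a\to0$.

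*Proof.* Let $b$ be a limit point of $\tilde a$. Since $D$ is integrable, (6) gives $b_i\in N_i$. The norm $\|\tilde a\|$ converges, because $V_1$ is monotone and $e\to0$.

Take a ball about $b$ on which $|\tilde a_i-\tilde a_j|\ge|b_i-b_j|/2$ for all pairs. On this ball, (9) with $b$ in place of $v$ gives $|\frac d{dt}\langle\tilde a,b\rangle|\le CD$. After a late time, and while $\tilde a$ remains in the ball, the quantity

$$\|\tilde a-b\|^2=\|\tilde a\|^2-2\langle\tilde a,b\rangle+\|b\|^2$$

can therefore change only by an arbitrarily small amount. Start at a late time when it is small. The solution then never leaves the ball, and $\tilde a\to b$. If $b_i\ne b_j$, integrability of $D$ forces $\int\sigma_{ij}<\infty$. ∎

### B. Unequal Adaptation Gains

An isolated robot that dissipates little nearly preserves $\tilde a_i^TP_i^{-1}\tilde a_i$. Enough different gains let a group retain its common error up to sign.

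**Proposition 1 (The Common Gain Cannot Be Dropped).** For $n=165$, there are gains $P_i$ and a schedule violating (12) for which collective sufficient richness always implies $\tilde a\to0$.

*Proof.* Form three groups $G_1,G_2,G_3$ of 55 robots. Within each group, let the matrices $P_i^{-1}$ span the symmetric $10\times10$ matrices. Links are active only on $[t_k,t_k+1]$, where $t_k=2^k$ and $k\ge1$. For odd $k$, use complete graphs on $G_1\cup G_2$ and on $G_3$. For even $k$, use complete graphs on $G_1$ and on $G_2\cup G_3$. Every connecting window contains a whole gap between meetings, so Lemma 3 shows that (12) fails.

Since $D$ is integrable, (4) shows that robots linked at meeting $k$ agree at $t_k$ up to $o(1)$. The energy $\tilde a_i^TP_i^{-1}\tilde a_i+s_i^TH_is_i$ has derivative $O(D)$ between meetings and $O(\sqrt D)$ during them. It thus changes by $o(1)$ from $t_k$ to $t_{k+1}$.

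Let $X_{g,k}=\tilde a_i(t_k)\tilde a_i(t_k)^T$ for a fixed member $i$ of $G_g$. Since $s_i\to0$, the spanning property gives $X_{g,k+1}-X_{g,k}\to0$. The alternating meetings then give $\tilde a_i(t_k)\tilde a_i(t_k)^T=X_{1,k}+o(1)$ for every robot. By Remark 1 and (4),

$$\alpha\,\mathrm{tr}X_{1,k}\le\sum_i\int_{t_k}^{t_k+T}|F_i\,\tilde a_i(t_k)|^2dt+o(1)\to0 .$$

Thus $V(t_k)\to0$, and $V$ is monotone. ∎

## VI. Extensions to Composite Adaptation

Composite adaptation [10], [1] adds $W_i^TW_i\tilde a_i$ inside the bracket of (2). We allow $W_i$ to stack any fixed finite bank of filtered torque and filtered energy regressors. Each member of the bank has the form

$$\dot W=-\lambda W+\lambda(\dot\Phi+\Psi),\qquad W(0)=0,\quad\lambda>0,$$

where $\Phi$ and $\Psi$ are smooth functions of $(q_i,\dot q_i)$. On the desired trajectory, $\dot\Phi_d+\Psi_d$ equals $Y_{i,d}$ for torques and $\dot q_{i,d}^TY_{i,d}$ for energy.

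**Theorem 4 (Communication Limits of Composite Adaptation).** Theorems 1 and 2 and Corollary 1 hold for this composite law, with constants that also depend on the bank.

*Proof.* Add $\sum_i|W_i\tilde a_i|^2$ to $D_0$ and $D$. Then $\dot V_1\le-cD_0$ as before. Each $W$ is bounded, since $W-\lambda\Phi$ solves a stable linear equation with bounded input. Sections II and III are otherwise unchanged.

In Lemma 5, equation (9) gains the term $-\sum_i(W_iv_i)^TW_i\tilde a_i$. Thus (10) holds once $\int_k^{k+1}\sum_i|W_iv_i|^2$ is added to $g_k$. To bound this added cost, put

$$z=\big(W-\lambda(\Phi-\Phi_d)\big)v_i .$$

Within a cycle, $(\dot\Phi_d+\Psi_d)v_i=0$, so $\dot z=-\lambda z+O(|e|)$. The jump of $z$ at $k+1$ is $O(\sqrt{g_k})$, and $z(0)=O(|e(0)|)$. Since $|e|\le C\varepsilon$ and $g_k\le\varepsilon^2$, we have $|z|\le C\varepsilon$ at all times. Also $\int_0^\infty|e|^2\le C\varepsilon^2$ and $Wv_i=z+O(|e|)$.

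By $\mathcal L_2$ stability of the filter, the added cost over any run of consecutive cycles is at most $C(\varepsilon^2+\sum g_k)$, with the sum over that run. Each block still costs $O(\varepsilon^2)$, so Steps 2 and 3 hold with larger constants. ∎

## VII. Examples

### A. Growing Outages

Divide time into consecutive intervals of lengths $L_k$. Suppose that, in each interval, the links fully active for at least a fixed time $t_d>0$ connect the team. Then $\ell\le\max(1,L_k,1/t_d)$ on interval $k$, and $L_k\ge t_d$. By Theorem 1, collective sufficient richness gives convergence, for any gains, whenever

$$\sum_k\frac1{L_k}=\infty. \tag{13}$$

For the converse, take any lengths $L_k\ge6$ and three fully mobile robots. In interval $k$, activate link 12 for the time unit that ends one third of the way through. Activate link 23 for the time unit that ends at two thirds. Every connecting window contains a whole silence between consecutive contacts. At most two such silences end in interval $k$, and each has length at least $L_k/6$. Lemma 3 gives

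$$\int_0^{L_1+\dots+L_m}\ell^{-2}dt\le4+192\sum_{k\le m}\frac1{L_k}.$$

By Theorem 2, condition (13) is necessary for this relay, whatever the gains.

If the intervals near time $t$ have length of order $t^\gamma$, with $0\le\gamma<1$, the worst case at a small constant level is as follows.

| Outage growth | Order of $\Theta(t)$ | Worst-case error |
|---|---|---|
| $\gamma<1/2$ | $t^{1-2\gamma}$ | stretched exponential decay (exponential if $\gamma=0$) |
| $\gamma=1/2$ | $\log t$ | polynomial decay |
| $\gamma>1/2$ | bounded | no convergence |

This relay also shows that more excitation can hurt. Suppose (13) fails, and keep the periodic motions of robots 1 and 3. If robot 2 is commanded to stand still, Theorem 3 shows that all three learn the load. If it performs the cycles of Theorem 2, each of which excites nine of the ten parameter directions, the team fails.

### B. Random Outages

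Heavy-tailed times between contacts have been observed in mobile networks [11]. Fix a connected graph, and give each edge an independent integer renewal process started at 0. The edge is active on $[k,k+1)$ at each renewal $k$. Suppose a gap has length $k$ with probability asymptotic to a positive constant times $k^{-1-\gamma}$, where $0<\gamma<1$. Every link is then used for an infinite total time.

**Proposition 2 (Critical Team Size).** Let $\mu=(n-1)(1-\gamma)$. Condition (12) holds almost surely if $\mu\le1$, and fails almost surely if $\mu>1$.

*Proof.* For such gap distributions, the probability of a renewal at $k$ is asymptotic to a positive constant times $k^{\gamma-1}$ [12]. The common renewals of the edges of a spanning tree form a renewal process with renewal probabilities of order $k^{-\mu}$. If $\mu\le1$, their sum diverges, so there are almost surely infinitely many common renewals. On each common slot, $\ell=1$.

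Now let $\mu>1$ and $1\le r\le t/4$. An edge has at most $Crt^{\gamma-1}$ expected renewals in $[t-2r,t+2r]$. Given a renewal in $[t-r-1,t+r]$, it has at least $cr^\gamma$ expected renewals there. It is thus active in $[t-r,t+r]$ with probability at most $C(r/t)^{1-\gamma}$.

The event $\ell(t)\le r$ requires every edge of some spanning tree to be active in that interval. With $\mu'=\min(\mu,3/2)$, it follows that $\Pr(\ell(t)\le r)\le C(r/t)^{\mu'}$. This bound is trivial for $r>t/4$. Hence

$$\mathbb E\,\ell(t)^{-2}=\int_1^\infty2r^{-3}\Pr(\ell(t)\le r)\,dr\le Ct^{-\mu'},$$

which is integrable at infinity. ∎

For $\gamma=1/2$, collective richness thus guarantees learning for three robots. It does not for four fully mobile robots with a common gain, even on the complete graph. The failing trajectories depend on the realized schedule.

## VIII. Conclusion

For fully mobile robots with a common adaptation gain, the integral $\int\ell^{-2}$ decides which bidirectional, delay-free schedules turn collective sufficient richness into parameter convergence. Weighted by a small excitation level, it also gives the worst-case rate up to constants in the exponent. The requirement is strictly stronger than that of consensus, because a robot can slowly turn its error between contacts. Periodic motion removes this obstruction, while a fixed composite filter bank does not. The exact test for general unequal gains remains open, and Proposition 1 shows that it must differ from (12).
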